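# The Excess Wear of Universal Data Shaping Codes for Memoryless Sources

Claude

*Autonomous unpublished manuscript*

*Abstract*—Liu, Huang and Siegel determined the minimum wear cost of a data shaping code for a known i.i.d. source, and showed that compression followed by endurance coding attains it asymptotically. We determine how closely this minimum can be approached for an unknown i.i.d. source on $u$ letters. We consider prefix-free codes for blocks of $n$ letters whose expected length is at most $N$ cells for every source. Costs are additive, with a unique cheapest level. When the cells have exactly the raw capacity of the data, as in rate-1 direct shaping, the minimax excess wear per block is asymptotically an explicit constant times $\sqrt N$. With $s$ nats of spare capacity, where $s\to\infty$ and $s=o(n)$, it is asymptotically an explicit constant times $\sqrt{N/s}\,\ln s$. At a fixed larger expansion factor, the excess for a generic source is at most logarithmic, and its coefficient counts $u-2$ parameters instead of $u-1$ if the expansion factor is below its optimal value. In all three situations, prefix-free compression followed by scrambling and endurance coding is strictly suboptimal.

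## I. INTRODUCTION

The damage that a flash memory cell suffers in a program/erase cycle depends on the level written to it. A *shaping code* extends the life of the device by representing data with sequences that favor the less damaging levels. *Endurance codes* [3] do this for random data, at the price of extra cells. *Direct shaping codes* [4] use no extra cells and learn the structure of the data as they encode it.

In [1], Liu, Huang and Siegel found the minimum wear cost for a given i.i.d. source and expansion factor $f$, as well as the best expansion factor $f^*$. They proved a separation theorem, according to which compression followed by endurance coding is optimal. They also showed that direct shaping codes generally miss the minimum. These results were developed further in [2], [5]. The optimal codes at a given $f$ are designed for a known source, whereas a flash controller must respect its cell budget whatever data arrive.

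Universal codes that minimize cost to first order, without a length constraint, appear in [6], [7], [2]. For ordinary prefix-free compression, an unknown source on $u$ letters costs $\frac{u-1}{2}\ln n$ nats [8]. The coefficient falls to $\frac{u-3}{2}$ for one-to-one compression [9], [10]. Fixed-length shaping of uniform data costs a further $\frac12\ln n$ nats [11], [12].

In this paper, we find the leading term of the excess wear per block for universal codes under a length constraint. Let $s$ be the capacity of the $N$ cells minus the raw size of the data, in nats. Let $\sigma^2$ be the variance of the cost of a uniformly chosen level, and let $\mu$ be the Lagrange multiplier of [1].

| Regime | Optimal excess wear | Lower bound for separated codes |
|---|---|---|
| $s=0$ | $\kappa_{u-1}\,\sigma\sqrt N$ | order $N$ |
| $s\to\infty$, $s=o(n)$ | $\gamma_u\,\sigma\sqrt{N/(2s)}\,\ln s$ | $\frac{u-1}{2}\,\sigma\sqrt{N/(2s)}\,\ln s$ |
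| $s\asymp n$, $f<f^*$ | $\frac{u-2}{2\mu}\ln n+O(1)$ | $\frac{u-1}{2\mu}\ln n-O(1)$ |
| $s\asymp n$, $f>f^*$ | $\frac{u-1}{2\mu}\ln n+O(1)$ | $\frac{u-1}{2\mu}\ln n-O(1)$ |

The constant $\kappa_{u-1}$ is given in (11), while $\gamma_2=\frac14$ and $\gamma_u=\frac{u-2}{2}$ for $u\ge3$. The first two rows are asymptotic minimax values over all i.i.d. sources. The values in the last two rows are attained at almost every source and cannot be improved throughout any set of sources of positive measure. A separated code consists of prefix-free compression, scrambling and endurance coding.

The last row follows from classical arguments, and the upper bound in the third row adds the effects found in [9] and [11]. To our knowledge, the converse in the third row and the first two rows are new. Our lower bounds on the optimal excess cover all variable-length prefix-free codes.

Section II sets up the model and analyzes a code that ranks data by empirical entropy. Section III treats fixed expansion, zero spare capacity and small spare capacity in turn, and then considers separation.

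## II. INFORMATION-THEORETIC PRELIMINARIES

### A. Basic Model

The source is i.i.d. with unknown distribution $P$ on $\mathcal X=\{1,\dots,u\}$, where $u\ge2$. The code alphabet $\mathcal Y=\{\beta_1,\dots,\beta_v\}$ has costs
$$0\le U_1<U_2\le\dots\le U_v .$$
Let $\bar U$ and $\sigma^2$ be their mean and variance under the uniform distribution. As in [1], a shaping code is a prefix-free mapping $\phi:\mathcal X^n\to\mathcal Y^*$. We write $L$ and $W$ for the length and the additive cost of the codeword. Logarithms are natural.

For $\mu\ge0$, define
$$Q_\mu(\beta_i)=e^{-\mu U_i-\lambda(\mu)},\qquad \lambda(\mu)=\ln\sum_i e^{-\mu U_i},$$
and let $\sigma_\mu^2$ be the variance of the cost under $Q_\mu$. The entropy $H(Q_\mu)$ decreases from $\ln v$ to $0$, with derivative $-\mu\sigma_\mu^2$. Let $A(h)$ be the mean cost under the $Q_\mu$ of entropy $h$, and put $A(0)=U_1$. Differentiation gives
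$$A(h)=\sup_{\mu'>0}\frac{h-\lambda(\mu')}{\mu'},\qquad A'(h)=\frac1\mu,\qquad A''(h)=\frac1{\mu^3\sigma_\mu^2},\tag{1}$$
with the supremum attained at $\mu'=\mu$ when $0<h<\ln v$.

By [1, Thm. 6], a code with expansion factor $f=E_PL/n$ costs at least $fA(H(P)/f)$ per source letter. If $U_1>0$, let $\mu^*$ solve $\lambda(\mu^*)=0$. By [1, Thm. 8], the bound is smallest at $f^*(P)=H(P)/H(Q_{\mu^*})$, where it equals $H(P)/\mu^*$. If $U_1=0$, we set $f^*(P)=\infty$.

A code has *budget* $N$, an integer, if $E_PL\le N$ for every $P$. Define
$$s=N\ln v-n\ln u,\qquad \Delta_P=n(\ln u-H(P)),\qquad G(\tau)=NA(\ln v-\tau/N).$$
The bound of [1] for a block at expansion factor $N/n$ is $G(s+\Delta_P)$. The *excess wear* and its minimax value are
$$R(\phi,P)=E_PW-G(s+\Delta_P),\qquad R^*(n,N)=\inf_\phi\sup_P R(\phi,P),$$
where $\phi$ ranges over codes with budget $N$.

Throughout, $s\ge0$, $N=O(n)$, and $n$ is large. The positive constants $c,C$ may change between occurrences. They depend only on the alphabets, the costs, the bound on $N/n$, and fixed parameters such as $\delta$.

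The function $G$ is convex and decreasing, with $G(0)=N\bar U$. Let $\mu(\tau)$ solve $H(Q_\mu)=\ln v-\tau/N$, so that $\tau/N=\int_0^{\mu(\tau)}t\sigma_t^2\,dt$. For $0<\tau\le N(\ln v-\delta)$, we get
$$G'(\tau)=-\frac1{\mu(\tau)},\qquad \mu(\tau)\asymp\sqrt{\tau/N},\qquad G''(\tau)\asymp\frac1{\tau\mu(\tau)}.\tag{2}$$
As $\tau/N\to0$,
$$\frac1{\mu(\tau)}\sim\sigma\sqrt{\frac N{2\tau}},\qquad N\bar U-G(\tau)\sim\sigma\sqrt{2N\tau}.\tag{3}$$

### B. Wear Cost and Divergence

Extend $Q_\mu$ multiplicatively to words, and put $q_\mu(x)=Q_\mu(\phi(x))$. Since $\phi$ is prefix-free, $q_\mu$ has total mass at most 1. Taking the expectation of $-\ln q_\mu$ gives
$$\mu E_PW+\lambda(\mu)E_PL=nH(P)+D(P^n\|q_\mu).\tag{4}$$
If $E_PL\le N$ and $\mu=\mu(s+\Delta_P)$ satisfies $\lambda(\mu)\ge0$, then
$$\mu R(\phi,P)\ge D(P^n\|q_\mu).\tag{5}$$
The measure $q_\mu$ varies with the entropy of the source. This is why one parameter can come free.

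Conversely, for any positive distribution $m$ on a finite set, there is a prefix-free code in which the word for $x$ satisfies
$$\mu W+\lambda(\mu)L\le\ln\frac2{m(x)}+\mu U_v+\lambda(\mu).\tag{6}$$
This is the standard interval construction (cf. [13], [6]). Partition $[0,1)$ into intervals of lengths $m(x)$. Assign to $x$ the shortest word whose $Q_\mu$-interval contains the midpoint of the interval of $x$ and has length at most $m(x)/2$.

We use the following standard form of Rissanen's bound [8].

**Lemma 1.** *Let $B\subset\mathbb R^d$ have positive volume. Let $(P_\xi)_{\xi\in B}$ be a measurable family with $(P_\xi(1),\dots,P_\xi(d))=\xi$. For every measure $q$ on $\mathcal X^n$ of mass at most 1,*
$$\sup_{\xi\in B}D(P_\xi^n\|q)\ge\ln\operatorname{vol}(B)+\frac d2\ln\frac{2n}{\pi e}.$$

*Proof:* Let $\xi$ be uniform on $B$. The average divergence is at least $I(\xi;X^n)$. Empirical frequencies estimate each coordinate of $\xi$ with mean square error at most $1/(4n)$. Hence the differential entropy of $\xi$ given $X^n$ is at most $\frac d2\ln\frac{\pi e}{2n}$. ∎

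### C. The Ranking Code

For $x\in\mathcal X^n$ with empirical entropy $\hat H(x)$, put
$$\Delta(x)=n(\ln u-\hat H(x)),\qquad \tau(x)=s+\Delta(x).$$
List $\mathcal X^n$ by increasing empirical entropy and $\mathcal Y^N$ by increasing cost, breaking ties arbitrarily. The *ranking code* maps the $j$th word of the first list to the $j$th word of the second. It is a direct shaping dictionary for the whole block, fixed in advance. Its input ordering is close to that of the type size code of [9].

Call a number *$\delta$-regular* if it is at distance at least $\delta$ from each of $0,\ln2,\dots,\ln(u-1)$. Call a source $\delta$-regular if its entropy is $\delta$-regular and all its probabilities are at least $\delta$. For small $\delta$, this includes every source with $\Delta_P\le\delta n$.

We need two counting estimates that remain uniform near the uniform distribution. For related estimates, see [14], [9], [12].

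**Lemma 2.** *If $\hat H(x)$ is $\delta$-regular, then the rank of $x$ is at most $Cu^ne^{-\Delta(x)}(1+\Delta(x))^{(u-3)/2}$.*

**Lemma 3.** *Let $0\le\tau\le N(\ln v-\delta)$. At least $cv^Ne^{-\tau}/\sqrt{1+\tau}$ words of $\mathcal Y^N$ have cost at most $G(\tau)$. If $\tau\ge1$ and $t$ is real, at most $Cv^Ne^{t-\tau}/\sqrt\tau$ words have cost at most $G(\tau)+t/\mu(\tau)$.*

*Proofs:* See Appendix A. ∎

Comparing the counts shows that the ranking code satisfies
$$W(x)\le G(\tau(x)-\rho(x)),\qquad \rho(x)=\tfrac12\ln(1+\tau(x))+\tfrac{u-3}2\ln(1+\Delta(x))+C,\tag{7}$$
whenever $\hat H(x)$ is $\delta$-regular and $\tau(x)\ge\rho(x)$. Note that $\rho\ge0$, also when $u=2$.

The next lemma averages bounds of this form. For a $\delta$-regular source, put $\tau=s+\Delta_P$ and $\Omega=\{x:|\tau(x)-\tau|\le\varepsilon\tau\}$. Since $\tau=O(n)$, we can fix $\varepsilon\le\frac14$ so that $\hat H(x)$ is $\delta/2$-regular on $\Omega$.

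**Lemma 4.** *Let $P$ be $\delta$-regular and let $\tau$ exceed a sufficiently large constant. Suppose that functions $w,\rho$ and a number $b$ satisfy:*

1. *$w(x)\le G(\tau(x)-\rho(x))+b$ and $0\le\rho(x)\le C\ln\tau$ on $\Omega$;*
2. *$E_P[((w-b-G(0))^+)^2]\le CN$.*

*Then $E_Pw\le G(\tau)+b+(E_P[\rho\mathbf 1_\Omega]+C)/\mu(\tau)$.*

**Lemma 5.** *The ranking code $\phi$ has the following properties.*

*(a) If $P$ is $\delta$-regular and $\tau=s+\Delta_P$ exceeds a sufficiently large constant, then*
$$\mu(\tau)R(\phi,P)\le\tfrac12\ln(1+\tau)+\tfrac{u-3}2\ln(1+\Delta_P)+C.\tag{8}$$

*(b) For every $P$ with $\Delta_P\ge\delta n$, we have $R(\phi,P)\le C\ln n$.*

*Proofs:* See Appendix B. ∎

## III. OPTIMAL UNIVERSAL SHAPING CODES

### A. Fixed Expansion Factor

Fix $f>\ln u/\ln v$. For a source of full support, define $T_P$, $\mu_P$ and $d$ as follows.

- If $f<f^*(P)$, let $T_P=fA(H(P)/f)$, let $\mu_P$ solve $H(Q_\mu)=H(P)/f$, and let $d=u-2$.
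- If $f>f^*(P)$, let $T_P=H(P)/\mu^*$, $\mu_P=\mu^*$, and $d=u-1$.

Thus $T_P$ is the minimum total wear cost of [1] over expansion factors at most $f$.

**Theorem 6.** *(a) There are codes, independent of $P$ and with all codeword lengths at most $fn$, such that*
$$E_PW\le nT_P+\frac d{2\mu_P}\ln n+O(1)\tag{9}$$
*for each fixed $P$ of full support with $f\ne f^*(P)$ and $H(P)\notin\{\ln2,\dots,\ln u\}$.*

*(b) Let $\mathcal B$ be a Borel set of sources of positive Lebesgue measure, contained in one of the two cases. Every code with $E_PL\le fn$ on $\mathcal B$ satisfies*
$$\sup_{P\in\mathcal B}\mu_P\,(E_PW-nT_P)\ge\frac d2\ln n-C_{\mathcal B}.\tag{10}$$

*Proof:* We begin with (b). In both cases $\lambda(\mu_P)\ge0$ and $\mu_PT_P=H(P)-f\lambda(\mu_P)$. By (4),
$$\mu_P(E_PW-nT_P)\ge D(P^n\|q_{\mu_P}).$$
In the second case $\mu_P$ is constant, and Lemma 1 applies with $d=u-1$.

In the first case the claim is immediate for $u=2$. For $u\ge3$, the map $P\mapsto(P(1),\dots,P(u-2),H(P))$ is a diffeomorphism onto its image on each of the open regions $P(u-1)>P(u)$ and $P(u-1)<P(u)$. One of these regions meets $\mathcal B$ in positive measure. By Fubini's theorem, some level set of $H$ in that intersection projects onto a set of positive volume in $\mathbb R^{u-2}$. On this level set $\mu_P$ is constant, so Lemma 1 gives (10).

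For (a), put $N=\lfloor fn\rfloor-1$. If $f<f^*(P)$, then $G(\tau)=nT_P+O(1)$ and $\mu(\tau)=\mu_P+O(1/n)$, where $\tau=s+\Delta_P$. Both $\tau$ and $\Delta_P$ have order $n$. So (8) gives (9) for the ranking code. This finishes the proof when $U_1=0$.

If $U_1>0$, let $\psi$ be the code (6) for $\mu^*$ and Shtarkov's distribution $m(x)\propto e^{-n\hat H(x)}$. Its normalizing sum is $O(n^{(u-1)/2})$ [15]. With $\imath(x)=-\ln P^n(x)\ge n\hat H(x)$, we obtain
$$\mu^*W_\psi\le\imath+\tfrac{u-1}2\ln n+C.$$
The encoder writes a flag cell and then the cheaper of the ranking word and $\psi(x)$. It may use $\psi(x)$ only if $L_\psi\le N$. It remains to show that this condition fails with exponentially small probability when $f>f^*(P)$.

Take $\mu>\mu^*$ and $\eta>0$, so that $\lambda(\mu)<0$. Except with exponentially small probability, we have $\imath\le n(H(P)+\eta)$ and $\mu W_\psi+\lambda(\mu)L_\psi\ge\imath-\eta n$. The second statement is Markov's inequality for $q_\mu/P^n$. Together they give
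$$|\lambda(\mu)|L_\psi\le(\mu/\mu^*-1)\,n(H(P)+\eta)+\eta n+O(\ln n).$$
As $\mu\downarrow\mu^*$, the ratio $(\mu/\mu^*-1)/|\lambda(\mu)|$ tends to $1/H(Q_{\mu^*})$. Since $H(P)/H(Q_{\mu^*})<f$, choosing first $\mu$ and then $\eta$ gives $L_\psi\le N$ for large $n$. ∎

**Remark 1.** If $u=2$ and $U_1=0$, the ranking code has bounded excess wear at every source with $P(1)\notin\{0,\frac12,1\}$, although it does not know the bias.

### B. Codes without Spare Capacity

Suppose that $u^n=v^N$. This covers rate-1 shaping, including $m$-bit words written to $m$ SLC cells each. Let $Z$ be a standard Gaussian vector in $\mathbb R^k$, let $F_k$ be the distribution function of $|Z|$, and let $\Phi$ be the standard normal distribution function. For a unit vector $e$, define
$$g_k(r)=E\,\Phi^{-1}\big(F_k(|Z+re|)\big),\qquad \kappa_k=\sup_{r\ge0}\,\big(r-g_k(r)\big).\tag{11}$$

**Theorem 7.** *We have $0<\kappa_{u-1}<\infty$. As $n\to\infty$ with $u^n=v^N$,*
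$$R^*(n,N)=(\kappa_{u-1}+o(1))\,\sigma\sqrt N,$$
*and the ranking code attains this asymptotic value.*

*Proof:* Apply (4) with $\mu=0$ and the uniform source. The budget forces the divergence to vanish, so every codeword has length $N$. Thus every admissible code is a bijection from $\mathcal X^n$ to $\mathcal Y^N$.

We pass to a Gaussian limit by local asymptotic normality [16]. Put $k=u-1$, and identify $\mathbb R^k$ with the vectors in $\mathbb R^u$ whose coordinates sum to zero. Let $n_a$ count the letter $a$ in the data, and set
$$Z_n(a)=\frac{n_a-n/u}{\sqrt{n/u}},\qquad S_n=\frac{N\bar U-W}{\sigma\sqrt N},\qquad P_\theta(a)=\frac1u+\frac{\theta_a}{\sqrt{un}}.$$
Expectations without a subscript refer to the uniform source. Under it, $Z_n$ converges in law to $Z$. The codeword is uniform on $\mathcal Y^N$, so $S_n$ is asymptotically standard normal and has bounded fourth moments, whatever the code.

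Let $\Lambda_\theta=u^nP_\theta^n(X^n)$. For bounded $\theta$, Taylor expansion gives
$$\ln\Lambda_\theta=\langle\theta,Z_n\rangle-\tfrac12|\theta|^2+o(1)\ \text{ in probability},\qquad \Delta_{P_\theta}=\tfrac12|\theta|^2+o(1).$$
Also $E\Lambda_\theta^2=(1+|\theta|^2/n)^n$, so $S_n\Lambda_\theta$ is bounded in $L^{4/3}$. Suppose that $(S_n,Z_n)$ converges in law to $(S,Z)$ and that $\theta_n\to\theta$. Then (3) and uniform integrability give
$$\frac{R(\phi,P_{\theta_n})}{\sigma\sqrt N}\longrightarrow|\theta|-E\big[Se^{\langle\theta,Z\rangle-|\theta|^2/2}\big].\tag{12}$$

*Lower bound.* By tightness, every sequence of codes has a subsequence along which (12) holds. Average over the sphere $|\theta|=r$, using bounded convergence. The average of the exponential is a nondecreasing function $\ell_r(|Z|)$, because it is an average of hyperbolic cosines.

By the rearrangement inequality, among standard normal $S$ the expectation $E[S\ell_r(|Z|)]$ is largest for $S=\Phi^{-1}(F_k(|Z|))$. A Gaussian change of measure shows that its value is then $g_k(r)$. Hence $\liminf R^*/(\sigma\sqrt N)\ge r-g_k(r)$ for every $r$.

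*Upper bound.* Take the ranking code. Under the uniform source, $2\Delta(X^n)-|Z_n|^2\to0$ in probability. The limiting distribution functions are continuous, so they are approached uniformly. The relative rank of the data is therefore $1-F_k(|Z_n|)+o(1)$ in probability, and that of the codeword is $1-\Phi(S_n)+o(1)$. The two ranks are equal. Thus (12) holds with $S=\Phi^{-1}(F_k(|Z|))$, and its limit is $|\theta|-g_k(|\theta|)$.

Every sequence of sources has a subsequence along which either $\theta_n$ converges or $\Delta_P\to\infty$. In the latter case, Lemma 5 gives
$$R(\phi,P)\le C\sqrt{N/\Delta_P}\,\ln\Delta_P+C\ln n=o(\sqrt N).$$
This proves the upper bound.

The same estimate and (12) give $r-g_k(r)\le C(\ln r)/r$ for large $r$. Since $|g_k(r)|\le e^{r^2/2}$, the constant $\kappa_k$ is finite. Finally, $E(\ell_r-1)^2\le\cosh(r^2)-1$. Hence $g_k(r)=O(r^2)$ as $r\to0$, and $\kappa_k>0$. ∎

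**Remark 2.** The loss comes from not knowing the source. For a known $\theta\ne0$, ranking the data by likelihood gives $S=\langle\theta,Z\rangle/|\theta|$, and the limit in (12) is zero.

### C. Codes with Little Spare Capacity

For binary sources, we will need an endurance code with a prescribed mean length.

**Lemma 8.** *If $M\ge2$ and $2M\le v^K$, there is a prefix-free code for $M$ equiprobable messages with mean length at most $K+2$ and mean cost at most $KA(\ln(2M)/K)+4U_v$.*

*Proof:* See Appendix C. ∎

**Theorem 9.** *If $s\to\infty$ and $s=o(n)$, then*
$$R^*(n,N)\sim\gamma_u\,\sigma\sqrt{\frac N{2s}}\,\ln s,\qquad \gamma_u=\begin{cases}1/4,&u=2,\\(u-2)/2,&u\ge3.\end{cases}\tag{13}$$
*For $u\ge3$, the ranking code attains this value. For $u=2$, restricting all codewords to length $N$ doubles the asymptotic minimax value.*

*Proof:* By (3), the right side of (13) is asymptotic to $\gamma_u(\ln s)/\mu(s)$. Terms of order $\ln n$ are negligible in comparison, as one sees by considering $s\ge\sqrt n$ and $s<\sqrt n$ separately. The multipliers in the lower bounds below tend to zero, so $\lambda(\mu)>0$.

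*Lower bound for $u\ge3$.* Fix $\eta>0$. Let the first $u-2$ probabilities range within $c\sqrt{\eta s/n}$ of $1/u$. If the last two are equal, then $\Delta_P\le\eta s$ for small $c$. If the last is zero, then $\Delta_P>\eta s$. We can therefore choose them, uniquely subject to $P(u-1)\ge P(u)$, so that $\Delta_P=\eta s$. By (5) and Lemma 1,
$$\mu((1+\eta)s)\,R^*\ge\tfrac{u-2}2\ln(\eta s)-C.$$
Let $n\to\infty$ and then $\eta\to0$.

*Lower bound for $u=2$.* Let $P(1)$ range within $cs^{1/4}/\sqrt n$ of $\frac12$, so that $\Delta_P\le\sqrt s$. We use the single multiplier $\mu=\mu(s)$ for all these sources. Equations (4) and (2) give, respectively,
$$\mu E_PW\ge\mu G(s)-\Delta_P+D(P^n\|q_\mu),$$
$$\mu G(s+\Delta_P)\le\mu G(s)-\Delta_P+C\Delta_P^2/s.$$
Subtracting and applying Lemma 1 with $d=1$ gives $\mu R^*\ge\frac14\ln s-C$.

*Upper bound for $u\ge3$.* Lemma 5(b) handles $\Delta_P\ge\delta n$. For the other sources, (8) bounds the excess by $(\gamma_u\ln\tau+C)/\mu(\tau)$. If $s\le\tau\le Js$ for a constant $J$, this is at most $(\gamma_u+o(1))(\ln s)/\mu(s)$. If $\tau>Js$, it is at most $C\sqrt{N/(Js)}\,\ln(Js)$, which is smaller when $J$ is large.

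*Upper bound for $u=2$.* Write $G_K$ for the function $G$ with $K$ cells. Since $A$ is nonnegative and increasing, $G_K\le G$ for $K\le N$. The first cell selects one of two modes.

If $\Delta(x)>\sqrt s$, use the ranking code on the other $N-1$ cells. The function $\rho$ in (7) is then at most $\frac14\ln s+C$.

If $\Delta(x)\le\sqrt s$, write the type of $x$ in a header of fixed length $h_0$. There are at most $C\sqrt n\,s^{1/4}$ such types by Pinsker's inequality, so we can take
$$h_0\ln v\le\tfrac12\ln n+\tfrac14\ln s+C.$$
The type class has size $M\le C2^ne^{-\Delta(x)}/\sqrt n$. Encode the position of $x$ in it by Lemma 8, with $K=N-h_0-3$. This is possible because
$$K\ln v-\ln(2M)\ge\tau(x)-\tfrac14\ln s-C>0.$$

The mean length over each type class is at most $N$. Every i.i.d. source is uniform within type classes, so the code has budget $N$.

Let $w(x)$ be the mean cost over the type class of $x$. When $\Delta_P\le\delta n$, it satisfies condition 1 of Lemma 4 with $\rho=\frac14\ln s+C$ and $b=C\ln n$. Condition 2 holds because $w\le G(0)+b$ everywhere. For the ranking mode, this follows from Lemma 3 at $\tau=0$, since $s\to\infty$. Hence
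$$R(\phi,P)\le\frac{\frac14\ln s+C}{\mu(s)}+C\ln n.$$
When $\Delta_P\ge\delta n$, the second mode has probability $O(1/n)$ by (17) in Appendix B. Lemma 5(b), applied with $N-1$ cells, then gives excess $O(\ln n)$.

*Fixed-length codes for $u=2$.* Lemma 5 gives the upper bound $(\frac12+o(1))(\ln s)/\mu(s)$. For the uniform source and any injection into $\mathcal Y^N$, Lemma 3 gives
$$\Pr\{\mu(s)(W-G(s))\le t\}\le Ce^t/\sqrt s\quad\text{for all }t.$$
Integrating shows that $\mu(s)R(\phi,P)\ge\frac12\ln s-C$. ∎

### D. Performance of Separated Codes

A *separated code* first applies a prefix-free compressor, which produces $\ell(x)$ symbols from an alphabet of some size $z$. It scrambles these symbols with a uniformly random key known to the decoder. It then applies an endurance code, which may depend on $\ell(x)$ and is prefix-free on the strings of that length. The scrambler makes precise the assumption in [1] that the endurance code sees uniform data. Expectations include the key.

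**Corollary 10.** *Separated codes obey the following bounds.*

*(a) In the setting of Theorem 6(b), inequality (10) holds with $d=u-1$ in both cases.*

*(b) With budget $N$ and $s=0$, we have $E_PW\ge N\bar U$ for every source.*

*(c) With budget $N$, $s\to\infty$ and $s=o(n)$, the worst-case excess is at least $(\frac{u-1}2-o(1))\,\sigma\sqrt{N/(2s)}\,\ln s$.*

*Proof:* Apply (4) to the endurance code for each length, and average. With $q(x)=z^{-\ell(x)}$, we obtain
$$\mu E_PW+\lambda(\mu)E_PL\ge E_P\ell\,\ln z=nH(P)+D(P^n\|q).\tag{14}$$
Now $q$ does not depend on $\mu$, so Lemma 1 applies in all $u-1$ dimensions. This proves (a). For (c), apply it to a cube of side $c\sqrt{\eta s/n}$ around the uniform source, on which $\Delta_P\le\eta s$, and let $\eta\to0$.

For (b), take $\mu=0$ and the uniform source in (14). This forces $\ell(x)\ln z=N\ln v$ for all $x$. For every $P$ and small $\mu$, it follows that $E_PW\ge N(\ln v-\lambda(\mu))/\mu$. Let $\mu\to0$. ∎

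**Remark 3.** The corollary does not contradict the first-order separation theorem of [1] for a known source. It also needs the compressor to be prefix-free. The rank used by the ranking code can itself be viewed as the output of a one-to-one compressor.

## IV. CONCLUSION

We determined how closely the wear bounds of [1] can be approached for an unknown memoryless source. Without spare capacity, the minimax excess has order $\sqrt N$. Growing but sublinear spare capacity $s$ reduces it to order $\sqrt{N/s}\,\ln s$. We found the leading constant in both cases. At a fixed expansion factor, the optimal factor $f^*$ of [1] marks the point at which the logarithmic coefficient changes by one parameter. Bounded positive $s$ and sources with memory are not treated here.

## APPENDIX A
## PROOFS OF LEMMAS 2 AND 3

*Proof of Lemma 2:* We may assume $\Delta(x)\ge1$. Words $x'$ with $\Delta(x')>\Delta(x)+\delta n/2$ number at most $(n+1)^uu^ne^{-\Delta(x)-\delta n/2}$, which is within the claimed bound. All other words that can precede $x$ have $\delta/2$-regular empirical entropy.

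By Stirling's formula, a type $(n_1,\dots,n_u)$ with value $\Delta$ contains at most
$$Cu^ne^{-\Delta}\,\frac{\sqrt n}{\prod_a\sqrt{n_a+1}}\tag{15}$$
words. Consider the types of $\delta/2$-regular entropy with $t\le\Delta<t+1$, where $1\le t\le n\ln u$. Each has letters $i,j$ with
$$n_j\ge cn,\qquad n_i-n_j\ge c\sqrt{nt}.$$
Near the uniform distribution, take the most and least frequent letters. Elsewhere use compactness, since none of the distributions in question is uniform on its support.

Fix $i,j$ and the other counts. Moving one occurrence from $j$ to $i$ raises $\Delta$ by at least $\ln(n_i/n_j)\ge c\sqrt{t/n}$. So there are at most $C\sqrt{n/t}$ choices of $(n_i,n_j)$, and each has $\sqrt{(n_i+1)(n_j+1)}\ge cn$.

By Pinsker's inequality, each other count lies within $C\sqrt{nt}$ of $n/u$. The sum of $(n_a+1)^{-1/2}$ over that range is at most $C\sqrt t$. The sum of the fraction in (15) over these types is therefore at most
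$$C\sqrt n\cdot n^{-1}\cdot\sqrt{n/t}\cdot t^{(u-2)/2}=Ct^{(u-3)/2}.$$
Summing (15) over $t=\Delta(x),\Delta(x)+1,\dots$ proves the lemma. ∎

*Proof of Lemma 3:* Put $\mu=\mu(\tau)$, which is bounded. A word of cost $W$ has $Q_\mu$-probability
$$v^{-N}\exp\{\tau-\mu(W-G(\tau))\}.$$
Under $Q_\mu^N$, the cost has mean $G(\tau)$ and variance of order $N$. The Berry–Esseen theorem gives a Gaussian approximation with error at most $C/\sqrt N$.

For a large constant $J$, the event $-J/\mu\le W-G(\tau)\le0$ thus has probability at least $c/\sqrt{1+\tau}$. When $\mu=0$, the lower limit is omitted. Each word in the event has probability at most $v^{-N}e^{\tau+J}$, which proves the first claim.

For $\tau\ge1$, the event $t-j-1<\mu(W-G(\tau))\le t-j$ has probability at most $C/\sqrt\tau$. Each of its words has probability at least $v^{-N}e^{\tau-t+j}$. Summing the resulting counts over $j\ge0$ proves the second claim. ∎

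## APPENDIX B
## PROOFS OF LEMMAS 4 AND 5

Let $\hat P$ be the empirical distribution and put $\hat D=nD(\hat P\|P)$. For every source,
$$\Delta(X^n)=\sum_{i=1}^n\ln(uP(X_i))+\hat D,\qquad \Pr\{\hat D\ge t\}\le2ue^{-t/u}.\tag{16}$$
For the tail bound, write $\hat D$ as the sum over $a$ of $n_a\ln\frac{n_a}{nP(a)}-n_a+nP(a)$. By the Chernoff bound, each term is at least $t$ with probability at most $2e^{-t}$. With $V(P)=\operatorname{Var}(\ln P(X_1))$, it follows that
$$E_P\Delta(X^n)\ge\Delta_P,\qquad E_P(\Delta(X^n)-\Delta_P)^2\le2nV(P)+C.\tag{17}$$

*Proof of Lemma 4:* For a $\delta$-regular source, $|\ln(uP(a))|\le C\sqrt{\Delta_P/n}$. Hence $nV(P)\le C\Delta_P$. Hoeffding's inequality and (16) also give $P^n(\Omega^c)\le Ce^{-c\tau}$.

Write $\mu=\mu(\tau)$ and $Y=\tau-\tau(X^n)$. By (17), $E_PY\le0$ and $E_PY^2\le C\tau$. On $\Omega$, Taylor's theorem and (2) give
$$w-b-G(\tau)\le\frac{Y+\rho}\mu+\frac{C(Y+\rho)^2}{\mu\tau}.$$
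The Cauchy–Schwarz inequality gives $E_P[Y\mathbf 1_\Omega]\le E_P[|Y|\mathbf 1_{\Omega^c}]\le C$. So $\Omega$ contributes at most $(E_P[\rho\mathbf 1_\Omega]+C)/\mu$.

On $\Omega^c$, use $G(0)-G(\tau)\le C\sqrt{N\tau}$ and condition 2. The contribution is at most $C\sqrt{N\tau}\,e^{-c\tau}\le C/\mu$. ∎

*Proof of Lemma 5(a):* We apply Lemma 4 with $w=W$, $b=0$ and $\rho$ from (7). To check condition 2, apply (16) to the uniform source. It shows that the rank of $x$ is at most $2uv^Ne^{-\tau(x)/u}$. By Lemma 3, $W(x)>G(0)$ therefore implies $\tau(x)\le C$. For such $x$,
$$P^n(x)\le e^{-n\hat H(x)}=v^{-N}e^{\tau(x)}\le Cv^{-N}.$$
The code is injective, so $E_P[((W-G(0))^+)^2]\le C\sigma^2N$.

It remains to replace $\Delta(x)$ by $\Delta_P$ in $\rho$. By (17), the ratio $(1+\Delta(X^n))/(1+\Delta_P)$ has bounded mean and is below $\frac12$ with probability at most $C/(1+\Delta_P)$. It is never below $1/(1+\Delta_P)$. The absolute value of its logarithm thus has bounded mean, and (8) follows. ∎

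*Proof of Lemma 5(b):* Put $h=nH(P)/N$ and $\hat h=n\hat H(X^n)/N$. Then $h\le\ln v-3\delta'$ for a constant $\delta'>0$. By (17), the event $\hat h>\ln v-2\delta'$ has probability $O(1/n)$, so it contributes $O(1)$ to the expected cost.

Outside this event, note that the rank of the data is at most $(n+1)^ue^{N\hat h}$. Rounding the $Q_\mu$ of entropy $h'$ to a type produces at least $N^{-C}e^{Nh'}$ words of cost at most $NA(h')+C$. Taking $h'=\hat h+C(\ln n)/N$ gives
$$W\le N\tilde A(\hat h)+C\ln n,$$
where $\tilde A$ equals $A$ up to $\ln v-\delta'$ and continues along its tangent afterwards.

The function $\tilde A$ is nonnegative, increasing and Lipschitz. Since $U_1<U_2$, we have $H(Q_\mu)\asymp\mu\sigma_\mu^2$ as $\mu\to\infty$. Hence (1) gives $\tilde A''(y)\le C/y$, and integrating twice gives
$$\tilde A(\hat h)\le A(h)+A'(h)(\hat h-h)+C(\hat h-h)^2/h.$$
The linear term has nonpositive mean.

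Suppose $h\ge1/n$. Splitting the letters according to whether their probability exceeds $n^{-2}$ shows that $V(P)\le Ch\ln n$. By (17), the last term then has mean at most $C(\ln n)/n$. If $h<1/n$, use instead $\tilde A(\hat h)\le A(h)+C\hat h$ and $E_P\hat h\le h$. In both cases $E_PW\le NA(h)+C\ln n$. ∎

## APPENDIX C
## PROOF OF LEMMA 8

*Proof:* Put $b=KA(\ln(2M)/K)+U_v$. Every $\nu>0$ equals $\lambda(\mu)/\mu$ for some $\mu>0$. By (6) and (1), there is a code whose mean cost and length satisfy
$$\bar W+\nu(\bar L-K-1)\le\frac{\ln(2M)-K\lambda(\mu)}\mu+U_v\le b.$$
Contracting the nonbranching nodes of a code tree increases neither cost nor length. We may therefore restrict attention to the finitely many codes with all lengths at most $M$. One of them has $\bar L\le K$. By linear programming duality, some mixture of two of these codes has mean length at most $K+1$ and mean cost at most $b$.

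Now give each message its own mixing weight in $[0,1]$, keeping both means fixed. At a vertex of the resulting polytope, at most two weights are fractional. Assign each of those messages the shorter of its two words. This does not raise the mean length, and it raises the mean cost by at most $2U_v$.

Finally, prefix each word with one cell identifying its code. The result is prefix-free, with mean length at most $K+2$ and mean cost at most $b+3U_v$. ∎
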